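\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Regret Analysis of Federated Reinforcement Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Fed-LSVI, the algorithm of Liang, Zhang and Xue for federated reinforcement learning in linear Markov decision processes. Their main theorem bounds its regret by $\tO(\sqrt{Md^3H^4T}+MH^2d^2\sqrt\gamma)$ for $M$ agents, $T$ episodes each, dimension $d$, horizon $H$ and trigger parameter $\gamma$. The existing proof uses self-normalized vector concentration and a case analysis of the communication rounds. We give a short proof whose only concentration tool is Hoeffding's lemma. An identity for ridge regression reduces the confidence bound to a scalar martingale inequality on a grid. The inequality $\det(I+G)\ge 1+\tr G$ then controls the bonuses of all rounds by a single estimate. The algorithm, the range of parameters and the success probability are unchanged, and every term of the bound is smaller. A few more lines give the guarantees on misspecification and communication.
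\end{abstract}

\section{Introduction}\label{sec:intro}

The linear Markov decision process (MDP) is a basic model for reinforcement learning (RL) with many states. For a single agent, optimistic least-squares value iteration (LSVI-UCB) learns such an MDP with regret independent of the number of states \citep{jin2020}. In the federated version of the problem, several agents learn together, but they communicate rarely and never send their trajectories.

\citet{liang2026} introduced Fed-LSVI for this problem. The agents follow a frozen policy until a determinant test fires, and then refit the model backward over the horizon from summary statistics. With suitable tuning, the regret bound has the same order as that of one LSVI-UCB agent playing all $MT$ episodes, and communication is logarithmic in $T$.

The proof of their regret theorem passes through fourteen lemmas. It imports a self-normalized inequality for vector martingales, a covering-number estimate, the elliptical potential lemma, and a comparison of matrix norms by determinant ratios. We ask:
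\begin{center}
\textit{Does the full regret guarantee of Fed-LSVI have a short proof from first principles?}
\end{center}
There are two difficulties. First, the regression targets depend on the data being fitted. The existing proof bounds the weights, covers the value functions, applies the vector inequality at each point of the cover, and solves an implicit inequality for the bonus constant. Second, the bonuses use an outdated Gram matrix. The existing proof classifies rounds by determinant growth, compares each class with its own fictitious sequential process, and sums the leftover episodes separately.

We answer the question affirmatively by treating both difficulties more directly.

\textbf{Confidence Bound.}
Let $w$ be the ridge estimate of $\bar w$ from features $\phi_i$ and noise $\varepsilon_i$, let $\Lambda$ be the regularized Gram matrix, and put $u=w-\bar w$. Then
\[
\|u\|_\Lambda^2+\|w\|^2=\|\bar w\|^2+\sum_i\bigl[2(u^\top\phi_i)\varepsilon_i-(u^\top\phi_i)^2\bigr].
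\]
A crude bound on the sum confines the parameters to a cube. Hoeffding's lemma on a grid of that cube then gives the confidence bound. No vector martingale inequality is needed, and the bonus constant can be taken to be $4$.

\textbf{Sum of Bonuses.}
We describe a round by one number, the sum $S$ of its squared confidence widths. The inequality $\det(I+G)\ge1+\tr G$ shows both that the trigger limits $S$ and that the server's determinant grows by a factor of at least $1+S$. One scalar estimate combines these facts. No classification of rounds, auxiliary Gram matrix or norm comparison is needed.

\textbf{Regret Guarantees.}
The usual optimism argument turns these two bounds into the main theorem of \citet{liang2026}, with a factor $\sqrt{\log\gamma}$ removed (Theorem~\ref{thm:main}). Appendices~\ref{app:notation}--\ref{app:main} contain the whole proof. We also recover their other two theorems.

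\section{Related Work}\label{sec:related}

\textbf{RL with Linear Function Approximation.}
The only earlier proof of the Fed-LSVI bound that we know is that of \citet{liang2026}. Its statistical part follows \citet{jin2020}, who build on \citet{abbasi2011}. From \citet{jin2020} we keep the optimism induction, the regret recursion, and the idea of discretizing the parameters of the value function.

\textbf{Least Squares with Dependent Data.}
The sum displayed above is an offset process in the sense of \citet{liang2015}. Bounding least-squares errors through a scalar exponential supermartingale is a standard method for general function classes \citep{russo2013}, and \citet[Appendix~G]{foster2020} use an offset process to analyze value iteration. We apply this method to the error vector and the value function jointly.

\textbf{Event-Triggered Communication.}
Triggers that combine determinant growth with elapsed time, and their analysis through good and bad epochs, go back to \citet{wang2020} for linear bandits. \citet{dubey2021} carried such triggers over to linear MDPs. For kernel bandits, \citet{calandriello2020} and \citet{li2022} use a sum of outdated variances as the trigger itself. We use the same quantity to analyze the determinant trigger.

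\textbf{Potential Lemmas.}
The inequality $\det(I+G)\ge1+\tr G$ is known to extend the elliptical potential lemma to increments of higher rank; see \citet[Lemma~29]{ruan2020} and \citet[Lemma~D.5]{zhong2022}. Those statements assume that each trace is at most one, or truncate it at one. A round of Fed-LSVI can have a much larger trace. Lemma~\ref{lem:bonus} accounts for it by applying the same inequality to the trigger. The tools are therefore known, and our contribution is the shorter proof assembled from them.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|u\|_\Lambda=\sqrt{u^\top\Lambda u}$, and $\Pi(z)=\min\{\max\{z,0\},H\}$. Logarithms are natural, and all functions are measurable.

\paragraph{Episodic Markov Decision Processes.}
An MDP has a measurable state space $\mathcal X$, a finite action set $\mathcal A$ and a horizon $H$. Step $h\in[H]$ has a deterministic reward $r_h(x,a)\in[0,1]$ and a transition kernel $\mathbb P_h(\cdot\mid x,a)$.

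\paragraph{Policies, Value Functions, and Bellman Equations.}
Put $\mathbb P_hV(x,a)=\int V\,\mathrm d\mathbb P_h(\cdot\mid x,a)$ and $\mathbb B_hV=r_h+\mathbb P_hV$. The values of a deterministic policy $\pi$ and the optimal values lie in $[0,H]$. They are given by $V_{H+1}^\pi=V_{H+1}^\star=0$ and
\[
V_h^\pi(x)=\mathbb B_hV_{h+1}^\pi(x,\pi_h(x)),\qquad
Q_h^\star=\mathbb B_hV_{h+1}^\star,\qquad
V_h^\star(x)=\max_aQ_h^\star(x,a).
\]

\paragraph{Linear Markov Decision Processes.}
The learner knows a map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$.

\begin{definition}[Linear MDPs]\label{def:linear}
An MDP is linear if $r_h=\phi^\top\theta_h$ and $\mathbb P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot)$ for all $h$. Here $\theta_h\in\mathbb R^d$, $\mu_h$ is a vector of $d$ signed measures, and $\|\theta_h\|\le\sqrt d$ and $\|\,|\mu_h|(\mathcal X)\|\le\sqrt d$.
\end{definition}

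\citet{liang2026} write the last condition as $\|\mu_h(\mathcal X)\|\le\sqrt d$. We read it, as usual, in terms of the coordinatewise total variation $|\mu_h|$. We use only the consequence $\|\int V\,\mathrm d\mu_h\|\le H\sqrt d$ for $0\le V\le H$, which their proof also uses (see their Lemmas~B.2 and~D.1). For every such $V$,
\begin{equation}\label{eq:wbar}
\bar w_h(V)\coloneqq\theta_h+\int V\,\mathrm d\mu_h
\quad\text{satisfies}\quad
\|\bar w_h(V)\|\le2H\sqrt d
\quad\text{and}\quad
\mathbb B_hV=\phi^\top\bar w_h(V).
\end{equation}

\paragraph{Federated Reinforcement Learning.}
Each of $M$ agents plays $T$ episodes in its own MDP, in step with the others. Agent $m$ begins episode $t$ at an arbitrary state $x_1^{m,t}$. Synchronizations divide time into $K$ rounds. Round $k$ contains the episodes $\tau_k\le t<\tau_{k+1}$, where $\tau_1=1$ and $\tau_{K+1}=T+1$, and all agents use a common policy $\pi^k$ in it. With a subscript $m$ marking the MDP of agent $m$,
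\[
\Reg(T)=\sum_{k=1}^K\sum_{t=\tau_k}^{\tau_{k+1}-1}\sum_{m=1}^M\bigl(V_{m,1}^\star-V_{m,1}^{\pi^k}\bigr)(x_1^{m,t}).
\]
We drop this subscript when the MDPs coincide.

\section{The Fed-LSVI Algorithm}\label{sec:algorithm}

We recall the algorithm of \citet{liang2026} with regularizer $\lambda=1$, the value in their theorems. Its other parameters are a bonus scale $\beta>0$ and a trigger parameter $\gamma\ge1$.

\paragraph{Local Exploration.}
In round $k$ all agents hold the pairs $(w_h^k,\Lambda_h^k)$ for $h\in[H]$, initially $(0,I)$. They set $V_{H+1}^k=0$ and
\begin{equation}\label{eq:QV}
Q_h^k=\Pi\bigl(\phi^\top w_h^k+\beta\|\phi\|_{(\Lambda_h^k)^{-1}}\bigr),\qquad V_h^k(x)=\max_aQ_h^k(x,a).
\end{equation}
The policy $\pi^k$ is greedy for $Q^k$.

\paragraph{Event-Triggered Synchronization.}
Suppose that $\Delta t$ episodes of round $k$ have been played. Let $\Lambda_h^{m,\mathrm{loc}}$ be the sum of $\phi\phi^\top$ over the step-$h$ samples of agent $m$ in these episodes. The round ends as soon as the budget $T$ is used up or, for some $m$ and $h$,
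\begin{equation}\label{eq:trigger}
\frac{\det(\Lambda_h^k+\Lambda_h^{m,\mathrm{loc}})}{\det\Lambda_h^k}\ge\frac{\gamma}{\Delta t}.
\end{equation}

\paragraph{Policy Update.}
The server then computes and broadcasts, for $h=H,\dots,1$ in turn,
\begin{equation}\label{eq:update}
\Lambda_h^{k+1}=I+\sum\phi(x,a)\phi(x,a)^\top,\qquad
w_h^{k+1}=(\Lambda_h^{k+1})^{-1}\sum\phi(x,a)\bigl(r+V_{h+1}^{k+1}(x')\bigr).
\end{equation}
The sums run over all step-$h$ transitions $(x,a,r,x')$ observed so far by any agent. For each $h$, agent $m$ uploads only $\Lambda_h^{m,\mathrm{loc}}$ and its share of the second sum.

\section{Theoretical Guarantees}\label{sec:theory}

Fix $p\in(0,1)$ and put
\[
N=MT,\qquad \iota=\log(1+dMHT/p),\qquad L=d\log(1+N/d).
\]

\subsection{Homogeneous Setting}

\begin{theorem}[Regret in the Homogeneous Setting]\label{thm:main}
Suppose that all agents face the same linear MDP. For every $\gamma\ge1$ and $\beta\ge4Hd\sqrt\iota$, with probability at least $1-2p$, Fed-LSVI satisfies
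\begin{equation}\label{eq:main}
\Reg(T)\le R(\beta)\coloneqq 2H\beta\Bigl(\sqrt{NL}+ML\sqrt{\gamma/2}\Bigr)+\sqrt{2H^3N\log(1/p)}.
\end{equation}
In particular, for any constant $c_\beta\ge4$, the choice $\beta=c_\beta Hd\sqrt\iota$ gives
\[
\Reg(T)\le\tO\Bigl(\sqrt{Md^3H^4T}+MH^2d^2\sqrt\gamma\Bigr).
\]
\end{theorem}

Appendix~\ref{app:main} gives the proof. The last assertion is Theorem~1 of \citet{liang2026}. The explicit bound established by their argument is\footnote{This is their bound just before $\beta$ is substituted. Their next display omits, in the term containing $\gamma$, the factor $\sqrt\iota$ that comes from $\beta$. The omission does not affect the $\tO$ statement.}
\[
2H\beta\Bigl(\sqrt{6NL}+ML\,\frac{1+\sqrt{\gamma\log\gamma}}{\log3}\Bigr)+\sqrt{8H^3N\log(2/p)}.
\]
Each term of \eqref{eq:main} is smaller, because $\sqrt\gamma\le1+\sqrt{\gamma-1}\le1+\sqrt{\gamma\log\gamma}$ and $\log3<\sqrt2$.

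\subsection{Misspecified Setting}

The same proof applies when the agents' MDPs differ but are close to one linear model.

\begin{definition}[Misspecified Setting]\label{def:mis}
The MDPs are $\xi$-approximately linear if there are $\theta_h$ and $\mu_h$, obeying the norm bounds of Definition~\ref{def:linear}, such that for all $m,h,x,a$,
\[
|r_{m,h}(x,a)-\phi(x,a)^\top\theta_h|\le\xi,\qquad
\|\mathbb P_{m,h}(\cdot\mid x,a)-\phi(x,a)^\top\mu_h\|_{\mathrm{TV}}\le\xi.
\]
\end{definition}

\begin{theorem}[Regret in the Misspecified Setting]\label{thm:mis}
Under Definition~\ref{def:mis}, for every $\gamma\ge1$ and $\beta\ge4Hd\sqrt\iota+2H\xi\sqrt N$, with probability at least $1-2p$,
\[
\Reg(T)\le R(\beta)+4\xi H^2N.
\]
\end{theorem}

See Appendix~\ref{app:mis} for the proof. The choice $\beta=4Hd\sqrt{\log(1+2dMHT/p)}+2H\xi\sqrt{dN}$ gives
\[
\Reg(T)\le\tO\Bigl(\sqrt{Md^3H^4T}+Md^2H^2\sqrt\gamma+\xi MdH^2T+\xi\sqrt{M^3d^3H^4\gamma T}\Bigr),
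\]
which is Theorem~2 of \citet{liang2026}. The smallest admissible $\beta$ divides both terms containing $\xi$ by $\sqrt d$. That saving comes from the projection bound of \citet{zanette2020}.

\subsection{Communication Cost}

For completeness we include Theorem~3 of \citet{liang2026}. The proof in Appendix~\ref{app:comm} is their counting argument.

\begin{theorem}\label{thm:comm}
In both settings, $K\le1+2T/\gamma+HL/\log2$.
\end{theorem}

A synchronization costs $\mathcal O(MHd^2)$ scalars. If $T\ge Md$ and $\gamma=T/(Md)$, there are $\mathcal O(Md+HL)$ synchronizations, and the bound of Theorem~\ref{thm:main} becomes $\tO(\sqrt{Md^3H^4T})$.

\section{Conclusion}

The regret guarantee of Fed-LSVI follows from Hoeffding's lemma, a ridge identity and the inequality $\det(I+G)\ge1+\tr G$. One discretization remains in the proof. The $d^2$ entries of the bonus matrix dominate its size and account for the factor $d$ in $\beta$, as they do in the analysis of LSVI-UCB.

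\appendix

\section{Auxiliary Notation}\label{app:notation}

Give the trajectory of agent $m$ in episode $t$ the index $i=m+M(t-1)\in[N]$. Let $m_i$ be its agent, $k_i$ its round, and $(x_h^i,a_h^i)$ its state and action at step $h$. With $n_k=M(\tau_k-1)$, round $k$ consists of the trajectories $n_k<i\le n_{k+1}$. Define the feature, width and noise
\[
\phi_h^i=\phi(x_h^i,a_h^i),\qquad
\sigma_h^i=\|\phi_h^i\|_{(\Lambda_h^{k_i})^{-1}}\le1,\qquad
\varepsilon_h^i(V)=V(x_{h+1}^i)-\mathbb P_{m_i,h}V(x_h^i,a_h^i).
\]
Let $\mathcal F_{i,h}$ be the history up to and including $(x_h^i,a_h^i)$, in the lexicographic order of $(i,h)$. Given $\mathcal F_{i,h}$, the state $x_{h+1}^i$ has law $\mathbb P_{m_i,h}(\cdot\mid x_h^i,a_h^i)$. The round $k_i$ and its model depend only on earlier episodes, so they are $\mathcal F_{i,1}$-measurable.

For $u,v\in\mathbb R^d$, $A\in\mathbb R^{d\times d}$ and $V:\mathcal X\to[0,H]$, put
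\[
Z_{h,n}(u,V)=\sum_{i=1}^n\bigl[2(u^\top\phi_h^i)\,\varepsilon_h^i(V)-(u^\top\phi_h^i)^2\bigr],\qquad
V_{v,A}(x)=\max_a\Pi\bigl(\phi(x,a)^\top v+\|A\phi(x,a)\|\bigr).
\]
Let $\Theta=[-N,N]^{d^2+2d}$ be the cube of triples $(u,v,A)$ whose entries lie in $[-N,N]$.

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Hoeffding's bound for martingales]\label{lem:hoeffding}
Let $X_1,\dots,X_n$ be martingale differences, each $X_i$ lying in a predictable interval of length $c_i$. For every $s>0$, with probability at least $1-e^{-s}$, we have $\sum_i(X_i-c_i^2/8)\le s$.
\end{lemma}
\begin{proof}
Hoeffding's lemma \citep{hoeffding1963} states that $\mathbb Ee^X\le e^{c^2/8}$ if $X$ has mean zero and lies in an interval of length $c$. Applying it conditionally for $i=n,\dots,1$ gives $\mathbb E\exp\sum_i(X_i-c_i^2/8)\le1$. Now use Markov's inequality.
\end{proof}

\begin{lemma}[Ridge identity]\label{lem:ridge}
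For any $\phi_i,\bar w\in\mathbb R^d$ and $\varepsilon_i\in\mathbb R$, let $\Lambda=I+\sum_i\phi_i\phi_i^\top$, $w=\Lambda^{-1}\sum_i\phi_i(\phi_i^\top\bar w+\varepsilon_i)$ and $u=w-\bar w$. Then
\[
\|u\|_\Lambda^2+\|w\|^2=\|\bar w\|^2+\sum_i\bigl[2(u^\top\phi_i)\varepsilon_i-(u^\top\phi_i)^2\bigr].
\]
\end{lemma}
\begin{proof}
We have $\Lambda u=\sum_i\phi_i\varepsilon_i-\bar w$, so $2\|u\|_\Lambda^2=\sum_i2(u^\top\phi_i)\varepsilon_i-2u^\top\bar w$. Subtract $\|u\|_\Lambda^2=\sum_i(u^\top\phi_i)^2+\|u\|^2$, and use $2u^\top\bar w+\|u\|^2=\|w\|^2-\|\bar w\|^2$.
\end{proof}

\begin{lemma}[Determinant and trace]\label{lem:det}
For any positive definite $\Lambda$ and vectors $\phi_i$,
\begin{equation}\label{eq:det}
1+\sum_i\|\phi_i\|_{\Lambda^{-1}}^2\le\frac{\det(\Lambda+\sum_i\phi_i\phi_i^\top)}{\det\Lambda}.
\end{equation}
Moreover, $\log\det\Lambda_h^{K+1}\le L$ for every $h$.
\end{lemma}
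\begin{proof}
Let $\lambda_j\ge0$ be the eigenvalues of $\Lambda^{-1/2}(\sum_i\phi_i\phi_i^\top)\Lambda^{-1/2}$. Then \eqref{eq:det} reads $1+\sum_j\lambda_j\le\prod_j(1+\lambda_j)$. The second claim is the AM--GM inequality for the eigenvalues of $\Lambda_h^{K+1}$, whose trace is at most $d+N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $\beta>\sqrt N$, then $R(\beta)\ge2HN\sqrt L\ge HN\ge\Reg(T)$, because $L\ge\log2$. We may therefore assume
\begin{equation}\label{eq:range}
4Hd\sqrt\iota\le\beta\le\sqrt N.
\end{equation}
Since $\iota\ge\log(1+N)\ge\log2$, this forces $N>11$. Hence $\iota\ge1$ and $N\ge16H^2d^2$.

\subsection{Supporting Lemmas}

\begin{lemma}[Uniform bound on the offset process]\label{lem:offset}
Assume \eqref{eq:range}. For arbitrary transition kernels, there is an event $\mathcal C$ of probability at least $1-p$ on which
\[
Z_{h,n}(u,V_{v,A})\le10H^2d^2\iota\qquad\text{for all }h\in[H],\ 0\le n\le N,\ (u,v,A)\in\Theta.
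\]
\end{lemma}

\begin{lemma}[Confidence bound]\label{lem:confidence}
Assume \eqref{eq:range} and the homogeneous setting. On $\mathcal C$, for all $k$ and $h$,
\[
\|w_h^k-\bar w_h(V_{h+1}^k)\|_{\Lambda_h^k}\le4Hd\sqrt\iota.
\]
\end{lemma}

\begin{lemma}[Sum of widths]\label{lem:bonus}
In every run of Fed-LSVI and for every $h$,
\[
\sum_{i=1}^N\sigma_h^i\le\sqrt{NL}+ML\sqrt{\gamma/2}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}

\begin{proof}
On $\mathcal C$, Lemma~\ref{lem:confidence}, \eqref{eq:wbar} and Cauchy--Schwarz give $|\phi^\top w_h^k-\mathbb B_hV_{h+1}^k|\le\beta\|\phi\|_{(\Lambda_h^k)^{-1}}$ at every $(x,a)$. The map $\Pi$ is nondecreasing, and $\Pi(z)\le z$ for $z\ge0$. Hence \eqref{eq:QV} yields
\begin{equation}\label{eq:sandwich}
\Pi(\mathbb B_hV_{h+1}^k)\le Q_h^k\le\mathbb B_hV_{h+1}^k+2\beta\|\phi\|_{(\Lambda_h^k)^{-1}}.
\end{equation}
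If $V_{h+1}^k\ge V_{h+1}^\star$, the left inequality gives $Q_h^k\ge\Pi(Q_h^\star)=Q_h^\star$. By backward induction, $V_1^k\ge V_1^\star$.

Put $\delta_h^i=(V_h^{k_i}-V_h^{\pi^{k_i}})(x_h^i)$ and $\zeta_h^i=\mathbb E[\delta_{h+1}^i\mid\mathcal F_{i,h}]-\delta_{h+1}^i$. Since $a_h^i$ is greedy, the right inequality in \eqref{eq:sandwich} gives
\[
\delta_h^i\le\mathbb P_h\bigl(V_{h+1}^{k_i}-V_{h+1}^{\pi^{k_i}}\bigr)(x_h^i,a_h^i)+2\beta\sigma_h^i=\delta_{h+1}^i+\zeta_h^i+2\beta\sigma_h^i.
\]
As $\delta_{H+1}^i=0$, on $\mathcal C$ we obtain
\begin{equation}\label{eq:decomp}
\Reg(T)\le\sum_i\delta_1^i\le2\beta\sum_{i,h}\sigma_h^i+\sum_{i,h}\zeta_h^i.
\end{equation}
On the whole probability space, the $\zeta_h^i$ are $NH$ martingale differences, each in a predictable interval of length $2H$. Apply Lemma~\ref{lem:hoeffding} to $\alpha\zeta_h^i$, with $s=\log(1/p)$ and $\alpha=\sqrt{2s/(NH^3)}$. With probability at least $1-p$,
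\[
\sum_{i,h}\zeta_h^i\le\frac{\alpha NH^3}{2}+\frac s\alpha=\sqrt{2H^3N\log(1/p)}.
\]
Intersect this event with $\mathcal C$, and bound the widths in \eqref{eq:decomp} by Lemma~\ref{lem:bonus}. This proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Supporting Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:offset}}
\begin{proof}
The case $n=0$ is trivial. Fix $h$, $n\ge1$ and $(u,v,A)$. The martingale difference $4H^{-2}(u^\top\phi_h^i)\,\varepsilon_h^i(V_{v,A})$ lies in a predictable interval of length $4|u^\top\phi_h^i|/H$. By Lemma~\ref{lem:hoeffding},
\[
\Pr\bigl(Z_{h,n}(u,V_{v,A})>H^2s/2\bigr)\le e^{-s}.
\]
Consider the grid of points of $\Theta$ whose entries are multiples of $\eta=N^{-3}$. The number of choices of $h$, $n$ and a grid point is $HN(2N^4+1)^{d^2+2d}\le N^{17d^2}$. Take $s=17d^2\iota$, so that $e^{-s}\le pN^{-17d^2}$. By the union bound, the event $\mathcal C$ that $Z_{h,n}\le8.5H^2d^2\iota$ for all these choices has probability at least $1-p$.

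Now round any point of $\Theta$ to the grid. Then $z=u^\top\phi_h^i$ moves by at most $d\eta$. Since
\[
\|V_{v,A}-V_{v',A'}\|_\infty\le\|v-v'\|+\|A-A'\|_{\mathrm F},
\]
the function $V_{v,A}$ moves by at most $2d\eta$, and $\varepsilon=\varepsilon_h^i(V_{v,A})$ by at most $4d\eta$. On $\Theta$ we have $|z|,|\varepsilon|\le dN$. So $2z\varepsilon-z^2$ moves by at most $4dN\cdot d\eta+2dN\cdot4d\eta=12d^2N\eta$, and $Z_{h,n}$ by at most $12d^2/N\le1\le H^2d^2\iota$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:confidence}}
\begin{proof}
Write $V=V_{h+1}^k$, $\bar w=\bar w_h(V)$, $w=w_h^k$ and $u=w-\bar w$. By \eqref{eq:wbar}, the regression targets that define $w$ in \eqref{eq:update} are $(\phi_h^i)^\top\bar w+\varepsilon_h^i(V)$ for $i\le n_k$. Lemma~\ref{lem:ridge} therefore gives
\begin{equation}\label{eq:basic}
\|u\|_{\Lambda_h^k}^2+\|w\|^2\le4H^2d+Z_{h,n_k}(u,V).
\end{equation}
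We use this twice. First, $2z\varepsilon-z^2\le\varepsilon^2\le H^2$, so the right side is at most $4H^2d+NH^2\le5N^2/16$. Thus, for all $k$ and $h$ and in every run,
\begin{equation}\label{eq:crude}
\|u\|,\ \|w\|\le3N/4.
\end{equation}
Next, $V=V_{v,A}$ with $v=w_{h+1}^k$ and $A=\beta(\Lambda_{h+1}^k)^{-1/2}$, or with $v=0$ and $A=0$ if $h=H$. The entries of $A$ are at most $\beta\le N$ in absolute value. By \eqref{eq:crude} at steps $h$ and $h+1$, we get $(u,v,A)\in\Theta$. On $\mathcal C$, a second use of \eqref{eq:basic} gives $\|u\|_{\Lambda_h^k}^2\le4H^2d+10H^2d^2\iota\le16H^2d^2\iota$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:bonus}}
\begin{proof}
Fix $h$. Suppose that round $k$ lasts $\ell$ episodes, so that it has $N_k=M\ell$ trajectories. Summing over these, put
\[
W_k=\sum_i\sigma_h^i,\qquad S_k=\sum_i(\sigma_h^i)^2.
\]
Each agent contributes at most $2\gamma/\ell$ to $S_k$. This is clear if $\ell=1$. If $\ell\ge2$, let $s$ be the contribution of the agent's first $\ell-1$ episodes. The test \eqref{eq:trigger} did not fire after them, so \eqref{eq:det} gives $1+s<\gamma/(\ell-1)\le2\gamma/\ell$, and the last episode adds at most $1$ to $s$. By Cauchy--Schwarz,
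\begin{equation}\label{eq:round}
W_k\le\sqrt{N_kS_k}\le M\sqrt{2\gamma}.
\end{equation}
Let $g_k=2S_k/(2+S_k)$. Comparing derivatives shows that $2S/(2+S)\le\log(1+S)$ for $S\ge0$. Applying Lemma~\ref{lem:det} to whole rounds, we get
\[
\sum_kg_k\le\sum_k\log\frac{\det\Lambda_h^{k+1}}{\det\Lambda_h^k}\le L.
\]
Now use the two bounds in \eqref{eq:round}, one for each term:
\[
W_k=\frac{2}{2+S_k}\,W_k+\frac{g_k}{2}\,W_k\le\sqrt{N_kg_k}+M\sqrt{\gamma/2}\;g_k,
\]
where we used $4S_k/(2+S_k)^2\le g_k$. Sum over $k$. Since $\sum_kN_k=N$, Cauchy--Schwarz gives $\sum_k\sqrt{N_kg_k}\le\sqrt{NL}$, and the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:mis}}\label{app:mis}

\begin{proof}
As before, we may assume \eqref{eq:range}. Lemmas~\ref{lem:offset} and~\ref{lem:bonus} do not use linearity. Put $\rho=2H\xi$ and define $\bar w_h(V)$ as in \eqref{eq:wbar}. Its norm bound still holds, and $|\mathbb B_{m,h}V-\phi^\top\bar w_h(V)|\le\rho$ for every $m$ and $0\le V\le H$.

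Fix $k$ and $h$, and write $V=V_{h+1}^k$, $\bar w=\bar w_h(V)$ and $\Lambda=\Lambda_h^k$. The regression targets are now $(\phi_h^i)^\top\bar w+\varepsilon_h^i(V)+\Delta_i$ with $|\Delta_i|\le\rho$. So $w_h^k=w+b$, where $w$ is the estimate in Lemma~\ref{lem:ridge} with noise $\varepsilon_h^i(V)$, and $b=\Lambda^{-1}\sum_{i\le n_k}\phi_h^i\Delta_i$. By Cauchy--Schwarz,
\[
\|b\|_\Lambda^2=\sum_{i\le n_k}(b^\top\phi_h^i)\Delta_i\le\|b\|_\Lambda\,\rho\sqrt N.
\]
Hence $\|b\|\le\|b\|_\Lambda\le\rho\sqrt N\le\beta\le\sqrt N\le N/4$.

The bounds \eqref{eq:basic} and \eqref{eq:crude} hold for $w$ and $u=w-\bar w$. Thus $\|w_h^k\|\le N$ for all $k$ and $h$, and $u$ and the parameters of $V$ again form a point of $\Theta$. On $\mathcal C$, \eqref{eq:basic} gives $\|u\|_\Lambda\le4Hd\sqrt\iota$, so $\|w_h^k-\bar w\|_\Lambda\le4Hd\sqrt\iota+\rho\sqrt N\le\beta$. In place of \eqref{eq:sandwich} we obtain, for every $m$,
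\[
\Pi(\mathbb B_{m,h}V_{h+1}^k-\rho)\le Q_h^k\le\mathbb B_{m,h}V_{h+1}^k+2\beta\|\phi\|_{(\Lambda_h^k)^{-1}}+\rho.
\]
Now follow Appendix~\ref{app:mainproof}, evaluating trajectory $i$ in the MDP of agent $m_i$. The induction gives $V_h^k\ge V_{m,h}^\star-(H+1-h)\rho$, and each step of the recursion for $\delta_h^i$ acquires an extra $\rho$. The martingale bound is unchanged. So the regret is at most $R(\beta)+2H\rho N=R(\beta)+4\xi H^2N$ with probability at least $1-2p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:comm}}\label{app:comm}

\begin{proof}
At most $2T/\gamma$ rounds last more than $\gamma/2$ episodes. Every other round, except possibly the last, ends with a ratio of at least $2$ in \eqref{eq:trigger}. By \eqref{eq:det}, adding samples never decreases a determinant. So $\prod_h\det\Lambda_h^k$ is nondecreasing in $k$ and at least doubles in each such round. It starts at $1$ and, by Lemma~\ref{lem:det}, never exceeds $e^{HL}$. There are therefore at most $HL/\log2$ such rounds.
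\end{proof}

\end{document}
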